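\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Hs}{\mathcal{H}^s}
\newcommand{\e}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sgn}{sgn}

\title{Two Neurons weakly learn with the Optimal Exponent\\ among Parametric Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chatterjee and Sudijono showed that a neural network beats the constant predictor whenever the regression function is nonconstant, and that smooth identifiable models can fail to do so. We determine the size of the improvement. Firstly, we bound it from below by an inequality valid for every data distribution. For $s$-smooth regression functions of $p$ variables with variance $\e^2$, two sigmoid neurons always reduce the mean-squared error by order $\e^{2+p/s}$. No model of finite pseudo-dimension improves on this guarantee by more than a logarithmic factor. We also find the exact order for every sigmoid or ReLU architecture that falls short of it. Secondly, we prove a converse for analytic models that requires no identifiability. If the parameters that nearly represent a constant form a compact set, and those that represent it exactly have dimension $k$, then the guaranteed improvement is zero for $k=0$ and at most $\exp(-\e^{-p/(sk)}/C)$ for $k\ge1$. This bound is sharp for every $k$.
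\end{abstract}

\section{Introduction}

Let $X\in\R^p$ be a vector of covariates and $Y$ a square-integrable response. The part of $Y$ that can be learned from $X$ is the signal $h(X)=\E[Y|X]-\E[Y]$. We measure how much of it a class of predictors $\cF$ captures by the \emph{gain}
\[
\Delta=\Var(Y)-\inf_{f\in\cF}\E[(Y-f(X))^2].
\]
Chatterjee and Sudijono \cite[Theorem 2.1]{CS25} proved that $h\neq0$ implies $\Delta>0$ for any fixed feedforward architecture. They assume that $X$ has a density if the activation is sigmoidal, and that the last hidden layer has at least two neurons if it is ReLU. In the other direction \cite[Theorem 2.2]{CS25}, a smooth model that is strongly identifiable at a constant, and has invertible Fisher information there, has $\Delta=0$ for some $h\ne0$. Both results concern only the sign of $\Delta$. This paper is about its size.

Our first result is an explicit lower bound on the gain of a network. For all but the narrowest architectures it has an absolute constant and makes no assumption on $X$. On H\"older classes it gives the correct worst-case exponent for every ReLU or logistic architecture. Only three exponents occur, and the best of them is optimal among all models of finite pseudo-dimension.

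Our second result replaces the two identifiability conditions of the converse by a single number: the dimension $k$ of the set of parameters that represent the constant. For analytic models that cannot approach the constant by sending parameters to infinity, we find the best possible worst-case gain for each $k$. It vanishes when $k=0$, whatever the Fisher information. For $k\ge1$ it can be positive, but it is smaller than every power of the signal strength.

The examples of \cite{CS25} already display the whole range of behavior. Let $\sigma(z)=e^z/(1+e^z)$, and consider
\begin{gather*}
f^{\sf log}(x)=\sigma(\alpha+\beta x),\qquad f^{\sf one}(x)=\gamma+\delta\,\sigma(\alpha+\beta x),\\
f^{\sf two}(x)=\gamma+\delta_1\sigma(\alpha_1+\beta_1x)+\delta_2\sigma(\alpha_2+\beta_2x).
\end{gather*}
The following is a special case of Theorems \ref{thm:rates} and \ref{thm:converse}.

\begin{proposition}[Logistic regression, one neuron and two neurons]\label{prop:intro}
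Let $X$ be uniform on $[0,1]$. Let $\Gamma(\e)$ be the infimum of the gain over all $Y$ of mean $1/2$ whose signal is $1$-Lipschitz and has variance at least $\e^2$. For small $\e$:
\begin{center}
\begin{tabular}{ll}
$f^{\sf log}$ & $\Gamma(\e)=0$,\\
$f^{\sf one}$ with parameters in $[-M,M]^4$, $M\ge1$ & $\Gamma(\e)\le\exp(-\e^{-1/2}/C_M)$,\\
$f^{\sf one}$ & $\Gamma(\e)\asymp\e^4$,\\
$f^{\sf two}$ & $\Gamma(\e)\gtrsim\e^3$,\\
any class of pseudo-dimension $V\ge1$ & $\Gamma(\e)\lesssim V\e^3\log(1/\e)$.
\end{tabular}
\end{center}
\end{proposition}

\section{Results}

\subsection{Setup}

Write $\mu$ for the law of $X$, write $\ip\cdot\cdot$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, and put $c=\E[Y]$. Predictors outside $L^2(\mu)$ have infinite risk and are ignored. Expanding the square gives
\begin{equation}\label{eq:gain}
\Delta=\sup_{f\in\cF}\bigl\{2\ip h{f-c}-\|f-c\|^2\bigr\}.
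\end{equation}
Suppose $\cF$ is closed under the maps $f\mapsto af+b$. Optimizing over $a,b\in\R$ shows that $\Delta$ is the smallest nonnegative number with
\begin{equation}\label{eq:cov}
\ip hf^2\le\Delta\,\Var f(X)\qquad\text{for all $f$ in the $L^2(\mu)$-closure of $\cF$.}
\end{equation}

An \emph{architecture} is the class of fully connected networks with $D\ge1$ hidden layers of widths $w_1,\dots,w_D$, arbitrary weights and biases, and an affine output. The activation $\sigma$ is either the ReLU $z_+=\max(z,0)$ or of \emph{tanh form}, meaning strictly increasing with limits $0$ and $1$. The \emph{index} of the architecture is
\[
\kappa=\begin{cases}
3&\text{for ReLU with $D=1$ and $w_1=1$,}\\
1&\text{for ReLU with $D=1$ and $w_1=2$,}\\
1&\text{for every other architecture whose hidden widths all equal one,}\\
0&\text{otherwise.}
\end{cases}
\]
In particular, one hidden layer with two sigmoids or three ReLUs has index $0$.

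To state rates, fix $s>0$ and let $Q=[0,1]^p$ and $\ell=\lceil s\rceil-1$. The H\"older norm $\|g\|_{\Hs}$ is the maximum of the sup norms on $Q$ of the derivatives of order at most $\ell$ and the $(s-\ell)$-H\"older constants of those of order $\ell$. Call $X$ \emph{regular} if it takes values in $Q$ and has a strictly positive density $\rho\in\Hs$ there. For regular $X$ and a fixed mean $c$, the \emph{guaranteed gain} of $\cF$ is
\[
\Gamma(\e)=\inf\bigl\{\Delta:\ \E[Y]=c,\ \|h\|_{\Hs}\le1,\ \|h\|\ge\e\bigr\}.
\]
All statements about $\Gamma(\e)$ are for sufficiently small $\e$. The letter $C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive constants that do not depend on $\e$ or $h$. The \emph{pseudo-dimension} of $\cF$ is the VC dimension of the sets $\{(x,t):f(x)>t\}$, $f\in\cF$.

\subsection{How Much Neural Networks Weakly Learn}

Let $\Phi(\xi)=\E[h(X)e^{i\xi\cdot X}]$. This function vanishes identically only if $h=0$, a fact long used in specification testing \cite{Bie82}. The gain of a network controls the average of $|\Phi|^2$ on every segment starting at the origin.

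\begin{theorem}\label{thm:universal}
Let $X\in\R^p$ be any random vector, let $Y$ be square-integrable, and let $\cF$ be an architecture of index $\kappa$. If $\kappa=0$, then
\begin{equation}\label{eq:main}
\Delta\ \ge\ \frac14\,\sup_{\xi\in\R^p}\int_0^1|\Phi(t\xi)|^2\,dt .
\end{equation}
For any $\kappa$, if $\xi\cdot X$ takes values in an interval of length $L$, then
\begin{equation}\label{eq:main2}
\Delta\ \ge\ \frac1{16(L+2)^{\kappa}}\int_0^1|\Phi(t\xi)|^2\,dt .
\end{equation}
If $\kappa\le1$ and $h\ne0$, then $\Delta>0$, with no assumption on $X$.
\end{theorem}

The last assertion does not use strictness of the monotonicity of $\sigma$, so it contains \cite[Theorem 2.1]{CS25}. It has to exclude the single ReLU: when $X$ is Cauchy, no nonconstant network of that type is square-integrable. The next theorem turns the inequalities into rates and shows that the exponents cannot be improved.

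\begin{theorem}\label{thm:rates}
Let $X$ be regular. The following hold with constants depending only on $p,s,\rho$.
\begin{enumerate}
\item[(a)] Every architecture of index $\kappa$ has $\Gamma(\e)\gtrsim\e^{2+(p+\kappa)/s}$.
\item[(b)] If $\kappa\in\{1,3\}$, then also $\Gamma(\e)\lesssim\e^{2+(p+\kappa)/s}$.
\item[(c)] Every class of measurable functions of pseudo-dimension at most $V$, where $V\ge1$, has
\[
\Gamma(\e)\lesssim V\,\e^{2+p/s}\log(1/\e).
\]
\end{enumerate}
\end{theorem}

ReLU and logistic architectures have finite pseudo-dimension \cite[Chapters 8 and 14]{AB99}. Each of them therefore satisfies $\Gamma(\e)=\e^{2+(p+\kappa)/s+o(1)}$.

The proofs are in Section \ref{sec:proofs}. Like \cite{CS25}, we look for a simple feature that correlates with $h$ and that the network can imitate. They use a half-space. We use a thin slab, because the small variance of its indicator is an advantage in \eqref{eq:cov}. Let $T(z)=(1-|z|)_+$ be the tent function and $R(z)=\min(z_+,1)$ the ramp function.

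\begin{lemma}\label{lem:fourier}
For every $\xi\in\R^p$, the function $A(b)=\E[h(X)T(\xi\cdot X-b)]$ satisfies
\[
\int_\R A(b)^2\,db\ \ge\ \frac14\int_0^1|\Phi(t\xi)|^2\,dt .
\]
\end{lemma}

The masses $\E[T(\xi\cdot X-b)]$ of these tents integrate to one over $b$, whatever the law of $X$. This is why \eqref{eq:main} is distribution-free. The index records which features are available to the network.

\begin{lemma}[Features of small networks]\label{lem:features}
Let $Z=\xi\cdot X$.
\begin{enumerate}
\item[(a)] Let $\sigma$ be of tanh form, and suppose that $a<b$ are not atoms of $Z$. Then the closure of $\cF$ contains $\one\{Z>a\}$. If $\kappa=0$, it also contains $\one\{a<Z<b\}$.
\item[(b)] Let $\sigma$ be the ReLU and $b\in\R$. Then $\cF$ contains $R(Z-b)$ if $\kappa\le1$, and $T(Z-b)$ if $\kappa=0$.
\end{enumerate}
\end{lemma}

Qualitative relatives of \cite[Theorem 2.1]{CS25} were proved by Christof \cite{Chr20} for finite designs and by Ribot, Alexandr and Seigal \cite{RAS26} for compactly supported ones. The latter show that a network with an unused neuron in every hidden layer is locally optimal only if it fits the target exactly. In classification, the advantage of a weak learner has been estimated through geometric discrepancy \cite{MM02,AGHM23}. Lemma \ref{lem:fourier} is an instance of the Fourier method of that subject \cite{BC87}.

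The closest quantitative work we know is that of Gerber, Jiang, Polyanskiy and Sun \cite{GJPS23}. They show that two $s$-smooth densities at total variation distance $\e$ differ by order $\e^{1+(p+1)/(2s)}$ on some half-space, and that this exponent is tight. The square of that quantity is our rate for $\kappa=1$. Similarly, the exponent $p+3$ appears in Bach's approximation bounds for ReLU networks \cite{Bac17}. We therefore do not regard the lower bounds for $\kappa=1,3$ as essentially new. The authors of \cite{GJPS23} also reduce $p+1$ to $p+\gamma$, for any $\gamma\in(0,1)$, by using the singular activation $|z|^{(\gamma-1)/2}$. What we add here is the distribution-free bound \eqref{eq:main}, the endpoint exponent $p$ for a fixed network with a standard activation, its optimality among parametric models, and the classification of architectures.

\subsection{A Converse without Identifiability}

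Let $U\subset\R^d$ be open and $\Theta\subset U$. A model $\cF=\{f_\theta:\theta\in\Theta\}$ is \emph{analytic} if $\theta\mapsto f_\theta\in L^2(\mu)$ is defined on $U$ and is locally the sum of an absolutely convergent power series. This holds, for example, if $X$ is bounded and $f_\theta(x)$ is jointly real analytic on $U\times\R^p$. Define
\[
\cZ=\{\theta\in U: f_\theta(X)=c\ \text{ a.s.}\},\qquad k=\dim\cZ,
\]
where $\dim\cZ$ is the largest dimension of an analytic submanifold contained in $\cZ$.

\begin{theorem}\label{thm:converse}
Let $\cF$ be an analytic model containing the constant $c$. Suppose that for some $\delta_0>0$,
\begin{equation}\label{eq:compact}
\{\theta\in\Theta:\|f_\theta-c\|\le\delta_0\}\ \text{ is compact.}
\end{equation}
Then there are $\e_0,C>0$ with the following properties.
\begin{enumerate}
\item[(a)] If $k=0$, there is a finite-dimensional subspace $W\subset L^2(\mu)$ such that $\Delta=0$ whenever $\E[Y]=c$, $\|h\|\le\e_0$ and $h\perp W$.
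\item[(b)] If $k\ge1$, there are subspaces $W_n\subset L^2(\mu)$ with $\dim W_n\le n$ such that $\Delta\le C\exp(-n^{1/k}/C)$ whenever $\E[Y]=c$, $\|h\|\le\e_0$ and $h\perp W_n$.
\item[(c)] If $X$ is regular, then $\Gamma(\e)=0$ when $k=0$, and $\Gamma(\e)\le\exp(-\e^{-p/(sk)}/C)$ when $k\ge1$.
\end{enumerate}
Conversely, for every regular $X$ and every $k\ge1$, some model with $k+2$ parameters satisfies these hypotheses, has $\dim\cZ=k$, and achieves $\Gamma(\e)\ge\exp(-C\e^{-p/(sk)})$.
\end{theorem}

In \cite{CS25}, a model on $\R^d$ is called strongly identifiable at $\theta_0$ if $\|f_\theta-f_{\theta_0}\|\to0$ forces $\theta\to\theta_0$. When $f_{\theta_0}=c$, this implies both \eqref{eq:compact} and $\cZ=\{\theta_0\}$. So for analytic models and $X$ of infinite support, part (a) gives the conclusion of \cite[Theorem 2.2]{CS25} with no condition on the Fisher information. Condition \eqref{eq:compact} also holds whenever $\Theta$ is compact, however far the model is from being identifiable.

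The proof builds on an idea of \cite{CS25}: a small signal cannot exploit a remainder of order $\|f_\theta-c\|^2$. They obtain such a remainder by linearizing at $\theta_0$. We expand to high order along all of $\cZ$ and use the \L ojasiewicz inequality. The price is analyticity in place of their $C^2$ assumption, and no amount of ordinary smoothness can substitute for it.

\begin{proposition}\label{prop:smooth}
Let $X$ have infinite support. There is a $C^\infty$ map $\theta\mapsto f_\theta$ from $\R^2$ to $L^2(\mu)$ whose range contains all constants, which is strongly identifiable at every parameter, and for which $h\ne0$ always implies $\Delta>0$.
\end{proposition}

\subsection{Examples}

Inequality \eqref{eq:main} applies to covariates that are discrete or lie on a low-dimensional set. The resulting rate adapts to the size of the support.

\begin{corollary}[Arbitrary covariates]\label{cor:cover}
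Let $\cF$ be an architecture of index $0$. Suppose that $h$ is $1$-Lipschitz on $\R^p$, that $\E|h(X)|=\e>0$, and that $N$ balls of radius $\e$ cover the support of $X$. Then $\Delta\ge\e^2/(C_pN)$, where $C_p$ depends only on $p$.
\end{corollary}

The polynomial rates of Theorem \ref{thm:rates} are lost if the weights are kept bounded.

\begin{corollary}[Bounded weights]\label{cor:bounded}
Let $X$ be regular. A logistic architecture whose $d$ parameters are restricted to $[-M,M]^d$, where $M\ge|c|$, has $\Gamma(\e)\le\exp(-\e^{-p/(s(d-1))}/C)$.
\end{corollary}

The last example is invariant under permutations and sign changes of its hidden units, and its Fisher information at the constant has rank one. It nevertheless fails to learn weakly.

\begin{corollary}[Frozen output weights]\label{cor:frozen}
Let $X$ be regular. The model $f_\theta(x)=\gamma+\sum_{i=1}^w\cosh(\beta_i\cdot x)$, with $\gamma\in\R$ and $\beta_i\in\R^p$, has $\Gamma(\e)=0$.
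\end{corollary}

\section{Discussion}

Let us return to the models of Proposition \ref{prop:intro}. Logistic regression represents $1/2$ only at $\alpha=\beta=0$, so $k=0$. The model $f^{\sf one}$ represents it on
\begin{equation}\label{eq:fiber}
\cZ=\{\delta=0,\ \gamma=\tfrac12\}\cup\{\beta=0,\ \gamma+\delta\sigma(\alpha)=\tfrac12\},
\end{equation}
so $k=2$. This continuum of representations is what makes a positive gain possible with bounded weights, but that gain can be extremely small. Letting $\alpha,\beta$ diverge produces half-lines and raises the guarantee to $\e^4$. A second neuron produces short intervals and raises it to $\e^3$. After that, no fixed amount of width or depth changes the exponent.

This refines the explanation proposed in \cite{CS25}, where permutation symmetry and singular Fisher information are among the failures of identifiability discussed. By Corollary \ref{cor:frozen}, these two do not suffice for weak learning. For analytic models satisfying \eqref{eq:compact} and $X$ of infinite support, what is necessary is a positive-dimensional set of parameters representing the constant. Singular learning theory \cite{Wat09} also studies such sets through real analytic geometry, in order to describe Bayesian generalization error.

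Theorem \ref{thm:rates} may also be compared with approximation theory. On the order of $\e^{-p/s}$ neurons with a suitable activation approximate an $s$-smooth function to within $\e/2$ \cite{Pet98}, and pseudo-dimension of this order is necessary \cite{MR99}. Theorem \ref{thm:rates}(a) says that two sigmoids already explain their proportional share $\e^{p/s}$ of the signal's variance. This does not follow from the approximation bounds, since the neurons of a good approximation may nearly cancel each other.

We do not know whether the logarithm in Theorem \ref{thm:rates}(c) can be removed for networks of index $0$. As in \cite{CS25}, all our results concern the population risk. They do not address whether a training algorithm finds the predictors we exhibit.

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{lem:fourier}]
The function $A$ is bounded and integrable. By Fubini's theorem, $\int A(b)e^{itb}\,db=\widehat T(t)\Phi(t\xi)$, where $\widehat T(t)=(2\sin(t/2)/t)^2$. We have $|\Phi(-t\xi)|=|\Phi(t\xi)|$, and $\widehat T(t)\ge(2\sin\frac12)^2$ for $|t|\le1$. Plancherel's theorem gives
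\[
\int A^2=\frac1{2\pi}\int\widehat T(t)^2|\Phi(t\xi)|^2\,dt\ \ge\ \frac{(2\sin\frac12)^4}{\pi}\int_0^1|\Phi(t\xi)|^2\,dt ,
\]
and the last constant exceeds $0.26$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:features}]
Unused neurons are given zero outgoing weights.

(a) If $G_K$ converges almost surely to an indicator as $K\to\infty$, then $\sigma(K(G_K-\frac12))$ converges to the same indicator. By bounded convergence, it is therefore enough to produce each indicator as an almost sure limit of bounded linear combinations of the neurons in one hidden layer. For $\one\{Z>a\}$, use $\sigma(K(Z-a))$ in the first layer.

If $\kappa=0$, let $j$ be the first layer with $w_j\ge2$. The earlier layers can compute $q(Z)$, where $q$ is the $(j-1)$-fold composition of $\sigma$. Since $q$ is strictly increasing,
\[
\sigma\bigl(K(q(Z)-q(a))\bigr)-\sigma\bigl(K(q(Z)-q(b))\bigr)\longrightarrow\one\{a<Z<b\}\quad\text{a.s.}
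\]

(b) A nonnegative quantity passes unchanged through a ReLU neuron, so extra layers are harmless. Put $z=Z-b$. If $\kappa\le1$, then $w_1\ge2$ or $D\ge2$, and we use one of the identities $R(z)=z_+-(z-1)_+=1-(1-z_+)_+$. If $\kappa=0$, one of the following applies:
\begin{align*}
T(z)&=(z+1)_+-2z_++(z-1)_+ &&\text{if $D=1$ and $w_1\ge3$,}\\
T(z)&=\bigl(1-z_+-(-z)_+\bigr)_+ &&\text{if $D\ge2$ and $w_1\ge2$,}\\
T(z)&=(2-y)_+-2(1-y)_+,\quad y=(z+1)_+, &&\text{if $w_j\ge2$ for some $j\ge2$.}\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
Fix $\xi$, and let $Z$ and $A$ be as in the lemmas. For $\kappa=0$ we claim that
\begin{equation}\label{eq:tent}
A(b)^2\le\Delta\,\E[T(Z-b)].
\end{equation}
For ReLU this follows from \eqref{eq:cov}, Lemma \ref{lem:features}(b) and $T^2\le T$. For tanh form, write $T(z)=\int_0^1\one\{|z|<t\}\,dt$. Lemma \ref{lem:features}(a) applies to $\one\{|Z-b|<t\}$ for all but countably many $t$. By Cauchy--Schwarz and \eqref{eq:cov},
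\[
A(b)^2\le\int_0^1\E\bigl[h(X)\one\{|Z-b|<t\}\bigr]^2dt\le\Delta\int_0^1\Prob(|Z-b|<t)\,dt,
\]
which is \eqref{eq:tent}. Integrating over $b$ gives $\int A^2\le\Delta$. Lemma \ref{lem:fourier} now yields \eqref{eq:main}.

For $\kappa=1$, use $T(z)=R(z+1)-R(z)$ and $R(z)=\int_0^1\one\{z>t\}\,dt$. Ramps and indicators have variance at most $1/4$. So for either activation, \eqref{eq:cov} and Lemma \ref{lem:features} give $|A(b)|\le\sqrt\Delta$.

For $\kappa=3$, use $T(z)=(z+1)_+-2z_++(z-1)_+$ and $\Var((Z-b)_+)\le L^2/4$ to get $|A(b)|\le2L\sqrt\Delta$. When $Z$ lies in an interval of length $L$, the function $A$ vanishes outside an interval of length $L+2$. Hence $\int A^2\le4(L+2)^\kappa\Delta$ in all cases, and Lemma \ref{lem:fourier} gives \eqref{eq:main2}.

Finally, suppose $\kappa\le1$ and $\Delta=0$. The pointwise bounds on $A$ in these cases did not involve $L$, so $A\equiv0$ for every $\xi$. By Lemma \ref{lem:fourier} and continuity, $\Phi\equiv0$. A finite signed measure is determined by its Fourier transform, so $h\,d\mu=0$.
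\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rates}(a)]
Let $\|h\|_{\Hs}\le1$ and $\|h\|\ge\e$. For $\Lambda\ge1$, polar coordinates and \eqref{eq:main2} with $L=\sqrt p\,\Lambda$ give
\begin{equation}\label{eq:polar}
\int_{|\xi|\le\Lambda}|\Phi|^2\le\Lambda^p\int_{S^{p-1}}\int_0^1|\Phi(t\Lambda v)|^2\,dt\,dv\lesssim\Lambda^{p+\kappa}\Delta .
\end{equation}
It suffices to show that the left side is $\gtrsim\e^2$ for some $\Lambda\asymp\e^{-1/s}$.

Extend all functions by zero outside $Q$, and write $\|\cdot\|_2$ for the norm of $L^2(\R^p,dx)$. Let $\rho_-$ and $\rho_+$ be the minimum and maximum of $\rho$ on $Q$, and put $\tau=\rho_-/(2\rho_+)$. Divide $Q$ into cubes of side $1/N$. On each cube, replace $h$ by its Taylor polynomial of degree $\ell$ at the center. This gives a piecewise polynomial $q$ with
\begin{equation}\label{eq:taylor}
\sup_Q|h-q|\lesssim N^{-s}.
\end{equation}
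Since $\|h\|_2\gtrsim\e$, we can choose $N\asymp\e^{-1/s}$ so that $\|h-q\|_2\le\frac\tau2\|h\|_2$.

On each cube $I$, equivalence of norms on polynomials gives
\[
\sup_I|q|+N^{-1}\sup_I|\nabla q|\lesssim N^{p/2}\|q\one_I\|_2 .
\]
Let $|z|\le1/N$. The symmetric difference of $I$ and $I-z$ has volume $O(|z|N^{1-p})$. Using the bound on $q$ there, and the bound on $\nabla q$ on the intersection, we get $\|(q\one_I)(\cdot+z)-q\one_I\|_2^2\lesssim N|z|\,\|q\one_I\|_2^2$. The supports of these differences have bounded overlap, so
\[
\|q(\cdot+z)-q\|_2^2\lesssim N|z|\,\|q\|_2^2 .
\]
Let $\Lambda\ge N$, and let $P$ be the orthogonal projection onto frequencies $|\xi|\le\Lambda$. The average of $|e^{i\xi\cdot z}-1|^2$ over $|z|\le1/\Lambda$ is bounded below by a positive constant for $|\xi|>\Lambda$. By Plancherel's theorem, $\|q-Pq\|_2^2\lesssim(N/\Lambda)\|q\|_2^2$. As $\|q\|_2\le2\|h\|_2$, taking $\Lambda$ to be a large constant times $N$ gives $\|h-Ph\|_2\le\tau\|h\|_2$. Therefore
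\[
\|P(h\rho)\|_2\,\|h\|_2\ge\int h\rho\,Ph\ge(\rho_--\tau\rho_+)\|h\|_2^2=\tfrac12\rho_-\|h\|_2^2 .
\]
The left side of \eqref{eq:polar} equals $(2\pi)^p\|P(h\rho)\|_2^2$, so it is $\gtrsim\e^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rates}(b)]
\emph{Step 1: an oscillating signal.} Let $B$ be the closed ball of radius $1/4$ about the center of $Q$, and note that $0\notin B$. Let $\lambda\ge1$ and $e_\lambda(x)=e^{i\lambda|x|^2}$. For a unit vector $v$, a number $|b|\le\sqrt p$, and a smooth $\psi$ supported in $B$, put
\[
J_0(\psi)=\int_{v\cdot x=b}\psi e_\lambda,\qquad J_1(\psi)=\int_{v\cdot x>b}\psi e_\lambda,\qquad J_2(\psi)=\int(v\cdot x-b)_+\,\psi e_\lambda .
\]
We claim that, uniformly in $v$ and $b$,
\begin{equation}\label{eq:J}
|J_j(\psi)|\le C_\psi\,\lambda^{-(p-1)/2-j},\qquad j=0,1,2.
\end{equation}
For $j=0$ this is trivial if $p=1$. Otherwise write $x=bv+y$ with $y\perp v$, so that $|x|^2=b^2+|y|^2$. The Fourier transform of $e^{i\lambda|y|^2}$ on $\R^{p-1}$ has constant modulus $C\lambda^{-(p-1)/2}$. The slices $y\mapsto\psi(bv+y)$ have uniformly bounded supports and derivatives, so their Fourier transforms are uniformly bounded in $L^1$. Parseval's identity gives the case $j=0$.

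Next, the vector field $\mathbf a(x)=x/|x|^2$ is smooth on $B$ and satisfies $\mathbf a\cdot\nabla e_\lambda=2i\lambda e_\lambda$. By the divergence theorem,
\[
2i\lambda\,J_j(\psi)=-J_j\bigl(\operatorname{div}(\psi\mathbf a)\bigr)-\sum_{l=1}^pv_l\,J_{j-1}(\psi\mathbf a_l),\qquad j=1,2.
\]
Apply this identity $p+3$ times to the term involving $J_j$, and bound the last such term by a constant. Only finitely many amplitudes arise, none depending on $v,b,\lambda$. This proves \eqref{eq:J} for $j=1$ and then for $j=2$.

Fix a smooth real $\chi\not\equiv0$ supported in $B$, and let $u(x)=\chi(x)\cos(\lambda|x|^2+\vartheta)$. Adding $\pi$ to $\vartheta$ changes the sign of $u$, so we can choose $\vartheta$ with $\int u=0$. For every affine function $m$ and every half-space $H$, \eqref{eq:J} gives
\begin{align}
\Bigl|\int_Hu\,m\Bigr|&\lesssim\lambda^{-(p+1)/2}\sup_Q|m|,\label{eq:half}\\
\Bigl|\int u\,m_+\Bigr|&\lesssim\lambda^{-(p+3)/2}\,|\nabla m|.\label{eq:relu}
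\end{align}
Here offsets $|b|>\sqrt p$ reduce to $b=\pm\sqrt p$, because $u$ is supported in $Q$ and $\int u=0$.

The derivatives of $u$ of order $j$ are $O(\lambda^j)$, so $\|u\|_{\Hs}\lesssim\lambda^s$. Also $\int u^2\to\frac12\int\chi^2$ as $\lambda\to\infty$, by \eqref{eq:J} at frequency $2\lambda$. Multiplication by $1/\rho$ is bounded on $\Hs$. So for a small constant $a>0$, the function $h=a\lambda^{-s}u/\rho$ has mean zero under $\mu$ and satisfies $\|h\|_{\Hs}\le1$ and, for large $\lambda$, $\|h\|\asymp\lambda^{-s}$. Choose $\lambda\asymp\e^{-1/s}$ with $\|h\|\ge\e$, and set $Y=c+h(X)$. Write $[f]=(\Var f(X))^{1/2}$. By \eqref{eq:cov}, it remains to prove
\begin{equation}\label{eq:goal}
\Bigl|\int uf\Bigr|\lesssim\lambda^{-(p+\kappa)/2}\,[f]\qquad\text{for all }f\in\cF .
\end{equation}
Neither side changes if we add a constant to $f$ or change its sign.

\emph{Step 2: three elementary facts.} Put $\omega=\vol(B)/4$, and let $E\subset Q$ have volume at least $\omega$.
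\begin{enumerate}
\item[(i)] A half-space that meets $B$ contains a part of $Q$ of volume $2\omega$. Indeed, the ball of radius $1/4$ about any point of $B$ lies in $Q$.
\item[(ii)] If $f$ equals an affine function $m$ on $E$, then $|\nabla m|\lesssim[f]$ and $\sup_Q|m|\lesssim\|f\|$. The first bound holds because $\{x\in Q:|m(x)-\E f(X)|<\eta|\nabla m|\}$ has volume $O(\eta)$, which is below $\omega/2$ for a small constant $\eta$. The second follows from the first, since $|m|\lesssim\|f\|$ somewhere on $E$.
\item[(iii)] If $f=0$ on $E$, then $|\E f(X)|\lesssim[f]$, and hence $\|f\|\lesssim[f]$.
\end{enumerate}

\emph{Step 3: one ReLU.} We may take $f=m_+$. If $\{m>0\}$ misses $B$, then $\int uf=0$. Otherwise (i) and (ii) give $|\nabla m|\lesssim[f]$. Then \eqref{eq:relu} gives \eqref{eq:goal} with $\kappa=3$.

\emph{Step 4: all widths equal to one.} Now $f(x)=g(v\cdot x)$ with $|v|=1$ and $g$ monotone, say nondecreasing. Let $[b_0,b_1]$ be the range of $v\cdot x$ on $B$. On $B$,
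\[
f=g(b_0)+\int_{g(b_0)}^{g(b_1)}\one\{f>t\}\,dt ,
\]
and these level sets are half-spaces. By \eqref{eq:half}, $|\int uf|\lesssim\lambda^{-(p+1)/2}(g(b_1)-g(b_0))$. By (i), each of the sets $\{f\le g(b_0)\}$ and $\{f\ge g(b_1)\}$ has volume at least $2\omega$ in $Q$. Hence $g(b_1)-g(b_0)\lesssim[f]$, which gives \eqref{eq:goal} with $\kappa=1$.

\emph{Step 5: one layer of two ReLUs.} We may take $f=a_1(m_1)_++a_2(m_2)_+$ with $a_i=\pm1$ and $m_i$ affine. By Step 3 we may assume that neither $m_i$ is constant. Put $m=a_1m_1+a_2m_2$ and
\[
E_+=Q\cap\{m_1>0,\ m_2>0\},\qquad E_-=Q\cap\{m_1<0,\ m_2<0\}.
\]
Thus $f=m$ on $E_+$ and $f=0$ on $E_-$. There are three cases.

Suppose $\vol(E_+)<\omega$. If $\{m_i>0\}$ misses $B$, the $i$th term contributes nothing to $\int uf$. Otherwise, by (i), $f=a_im_i$ on a subset of $Q$ of volume at least $\omega$, so $|\nabla m_i|\lesssim[f]$. Now apply \eqref{eq:relu} to each term.

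Suppose $\vol(E_+)\ge\omega>\vol(E_-)$. By (ii), $[m]\lesssim|\nabla m|\lesssim[f]$. The function $f-m=a_1(-m_1)_++a_2(-m_2)_+$ falls under the first case, and $[f-m]\lesssim[f]$. The remaining part $m=m_+-(-m)_+$ is handled by \eqref{eq:relu}.

Suppose both volumes are at least $\omega$. By (ii) and (iii), $\sup_Q|m|\lesssim\|f\|\lesssim[f]$. If $a_1=a_2$, then $[(m_i)_+]\le\|(m_i)_+\|\le\|f\|$, and Step 3 applies to each term. If $a_1=-a_2$, then
\[
f=m\int_0^1\one\{tm_1+(1-t)m_2>0\}\,dt .
\]
Each set in this integral agrees with a half-space on $B$, so \eqref{eq:half} applies. In every case we obtain \eqref{eq:goal} with $\kappa=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rates}(c)]
We combine a standard family of bumps with the exponential moment bound used for offset Rademacher averages \cite{LRS15}. Fix a smooth $\psi\not\equiv0$, supported in the interior of $Q$, with $\int\psi=0$. Let $N\ge2$ be an integer, $n=N^p$ and $\zeta=N^{-s}$. Put $\psi_j(x)=\psi(Nx-j)$ for $j\in\{0,\dots,N-1\}^p$, and define
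\begin{equation}\label{eq:bumps}
h_t=\frac{a\zeta}{\rho}\sum_jt_j\psi_j,\qquad t\in[-1,1]^n .
\end{equation}
The $\psi_j$ have disjoint supports. If the constant $a>0$ is small enough, then
\[
\E h_t(X)=0,\qquad\|h_t\|_{\Hs}\le1,\qquad|h_t|\le\zeta,\qquad\|h_t\|^2\asymp\frac{\zeta^2}n\sum_jt_j^2 .
\]
Moreover $\ip{h_t}\varphi=\sum_jt_jb_j$ with $b_j=a\zeta\int\psi_j\varphi$. For small $a$, Cauchy--Schwarz on each cube gives $\sum_jb_j^2\le\zeta^2\|\varphi\|^2/n$.

Let the $t_j$ be independent uniform signs, and put
\[
G_t(\varphi)=2\ip{h_t}\varphi-\|\varphi\|^2=\|h_t\|^2-\|h_t-\varphi\|^2 .
\]
Take $\nu=n/(2\zeta^2)$. The inequality $\cosh y\le e^{y^2/2}$ gives
\[
\E_t\,e^{\nu G_t(\varphi)}\le\exp\bigl(2\nu^2\zeta^2\|\varphi\|^2/n-\nu\|\varphi\|^2\bigr)=1 .
\]
By Jensen's inequality, $\E_t\max_{\varphi\in\mathcal N}G_t(\varphi)\le\nu^{-1}\log|\mathcal N|$ for every finite set $\mathcal N$.

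Truncating the functions $f-c$, $f\in\cF$, to $[-\zeta,\zeta]$ does not decrease $G_t$ and does not increase the pseudo-dimension. Haussler \cite{Hau95} proved that, for any probability measure, a $[0,1]$-valued class of pseudo-dimension at most $V$ contains an $\eta$-net in $L^1$ of size at most $e(V+1)(2e/\eta)^V$. So the truncated class contains a $(2\zeta/n)$-net $\mathcal N$ in $L^1(\mu)$ with $\log|\mathcal N|\lesssim V\log n$. On this class $G_t$ is $4\zeta$-Lipschitz in $L^1(\mu)$. By \eqref{eq:gain}, for some choice of signs the response $Y=c+h_t(X)$ has
\[
\Delta\le\nu^{-1}\log|\mathcal N|+8\zeta^2/n\lesssim VN^{-2s-p}\log N .
\]
To finish, choose $N\asymp\e^{-1/s}$ so that $\|h_t\|\ge\e$ for all sign vectors $t$.
\end{proof}

\subsection{Proof of the converse theorem}

We use two classical results. Let $g$ be real analytic on an open set $U\subset\R^d$, with nonempty zero set $\cZ$.
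\begin{itemize}
\item \emph{\L ojasiewicz inequality} \cite[Section 6]{BM88}. For every compact $K\subset U$ there are an integer $r\ge2$ and a constant $C$ such that $\operatorname{dist}(\theta,\cZ)^r\le C|g(\theta)|$ on $K$.
\item \emph{Uniformization} \cite[Theorem 0.1]{BM88}. There are a real analytic manifold $\mathcal M$ of dimension $\dim\cZ$ and a proper real analytic map $\pi:\mathcal M\to U$ with $\pi(\mathcal M)=\cZ$.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Put $F(\theta)=f_\theta-c$. The function $g=\|F\|^2$ is real analytic and has zero set $\cZ$. Let $K$ be the set in \eqref{eq:compact}. Choose $\eta\in(0,1)$ so that the closed $\eta$-neighborhood $K'$ of $K$ lies in $U$, and let $S=\cZ\cap K'$, a compact set.

By the \L ojasiewicz inequality there is $\delta_1\in(0,\delta_0]$ such that every $\theta\in\Theta$ with $\|F(\theta)\|\le\delta_1$ is at distance less than $\eta$ from $\cZ$. Such a $\theta$ has a nearest point $z$ in $\cZ$. This point lies in $S$, the segment $[\theta,z]$ lies in $K'$, and $|\theta-z|^r\le C\|F(\theta)\|^2$. The derivatives of $F$ of order $r$ are bounded on $K'$, so Taylor's theorem gives
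\begin{equation}\label{eq:jet}
\Bigl\|F(\theta)-\sum_{1\le|\alpha|<r}\frac{(\theta-z)^\alpha}{\alpha!}\,\partial^\alpha F(z)\Bigr\|\le C|\theta-z|^r\le C_1\|F(\theta)\|^2 .
\end{equation}

Let $\cD=\{\partial^\alpha F(z):z\in S,\ 1\le|\alpha|<r\}$ and $\e_0=\min\{\delta_1/2,\,1/(2C_1)\}$, and suppose $\|h\|\le\e_0$. If $\|F(\theta)\|>\delta_1$, then $2\ip h{F(\theta)}\le\|F(\theta)\|^2$ by Cauchy--Schwarz. Otherwise \eqref{eq:jet} and $|\theta-z|\le1$ give
\[
2\ip h{F(\theta)}\le C\sup_{\varphi\in\cD}|\ip h\varphi|+\|F(\theta)\|^2 .
\]
Since $c\in\cF$, it follows from \eqref{eq:gain} that
\begin{equation}\label{eq:reduce}
0\le\Delta\le C\sup_{\varphi\in\cD}|\ip h\varphi| .
\end{equation}

\emph{Part (a).} Let $\pi:\mathcal M\to U$ be a uniformization of $\cZ$. The set $\pi^{-1}(S)$ is compact. If $k=0$ it is finite, and hence so are $S$ and $\cD$. Take $W=\operatorname{span}\cD$.

\emph{Part (b).} About each point of $\pi^{-1}(S)$, choose analytic coordinates $y$, at most $k$ in number, centered at that point. After rescaling them, each of the finitely many maps $(\partial^\alpha F)\circ\pi$ with $1\le|\alpha|<r$ has an expansion $\sum_\beta v_\beta y^\beta$ on $\{|y|_\infty\le1\}$ with $\sum_\beta\|v_\beta\|<\infty$. Finitely many of the sets $\{|y|_\infty<1/2\}$ cover $\pi^{-1}(S)$.

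For an integer $m\ge0$, take the span of the coefficients $v_\beta$ with $|\beta|<m$, over these charts and all $\alpha$. It has dimension at most $C_2m^k$, and every element of $\cD$ is within $C2^{-m}$ of it. Let $W_n$ be this span for $m=\lfloor(n/C_2)^{1/k}\rfloor$. Then \eqref{eq:reduce} gives (b).

\emph{Part (c).} Consider the signals $h_t$ of \eqref{eq:bumps}, with $n=N^p$ large. Let $W'=W$ if $k=0$, and $W'=W_{\lfloor n/2\rfloor}$ otherwise. In both cases $\dim W'\le n/2$. Let $t$ be an extreme point of the nonempty polytope $\{t\in[-1,1]^n:h_t\perp W'\}$. At most $n/2$ of its coordinates lie in $(-1,1)$, since otherwise those coordinates could be perturbed in two opposite directions while preserving the linear constraints. Thus $\|h_t\|\asymp N^{-s}$. Choose $N\asymp\e^{-1/s}$ so that $\e\le\|h_t\|\le\e_0$, and apply (a) or (b) to $Y=c+h_t(X)$.

\emph{Sharpness.} Let $\mathcal P_i$ be the space of piecewise polynomials of degree at most $\ell$ on the dyadic cubes of side $2^{-i}$ in $Q$. These spaces are nested, and $\dim\mathcal P_i\asymp2^{ip}$. Choose an orthonormal sequence $e_0=1,e_1,e_2,\dots$ in $L^2(\mu)$ such that each $\mathcal P_i$ is spanned by an initial segment. By \eqref{eq:taylor}, there is $n\lesssim\e^{-p/s}$ such that every signal with $\|h\|_{\Hs}\le1$ and $\|h\|\ge\e$ satisfies $\sum_{j=1}^n\ip h{e_j}^2\ge\e^2/2$.

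List the multi-indices in $\{0,1,\dots\}^k$ as $\alpha_1=0,\alpha_2,\dots$ in order of increasing degree, so that $|\alpha_j|\lesssim j^{1/k}$. Define
\[
f_{\gamma,\delta,y}=\gamma+\delta\phi_y,\qquad\phi_y=\sum_{j\ge1}e^{-|\alpha_j|}\cos(\alpha_j\cdot y)\,e_j,
\]
with $\Theta=\R^2\times[0,2\pi]^k$ and $U=\R^{k+2}$. The series converges absolutely and uniformly for complex $y$ with $|\operatorname{Im}y|_\infty<1/2$, so the model is analytic. For real $y$ we have $1\le\|\phi_y\|\le C$ and
\[
\|f_{\gamma,\delta,y}-c\|^2=(\gamma-c)^2+\delta^2\|\phi_y\|^2 .
\]
Hence \eqref{eq:compact} holds, and $\cZ=\{(c,0)\}\times\R^k$. The functions $\cos(\alpha_j\cdot y)$ are orthogonal on $[0,2\pi]^k$. Applying \eqref{eq:cov} to $\phi_y$ and averaging over $y$ gives
\[
\Delta\gtrsim\sum_{j\ge1}e^{-2|\alpha_j|}\ip h{e_j}^2\ge\tfrac12\,\e^2\exp(-Cn^{1/k}).
\]
For small $\e$, this yields $\Gamma(\e)\ge\exp(-C\e^{-p/(sk)})$ with a larger $C$.
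\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:smooth}]
Let $e_0=1,e_1,e_2,\dots$ be an orthonormal basis of $L^2(\mu)$. Let $v_1,v_2,\dots$ list the vectors $\pm e_j$, $j\ge2$, each infinitely often. Fix a smooth $\psi$ supported in $(-\frac12,\frac12)$ with $\psi(0)=1$. Put $b(t)=e^{-1/t^2}$, $f_{\gamma,0}=\gamma$, and
\[
f_{\gamma,t}=\gamma+b(t)\Bigl(t\,e_1+\sum_{n\ge1}\psi(1/t-n)\,v_n\Bigr),\qquad t\ne0 .
\]
At most one term of the sum is nonzero. Each derivative of the bracket therefore grows at most polynomially in $1/|t|$ as $t\to0$, so the map is $C^\infty$. We have $\ip{f_{\gamma,t}}{e_0}=\gamma$ and $\ip{f_{\gamma,t}}{e_1}=tb(t)$, and $t\mapsto tb(t)$ is a homeomorphism of $\R$. This proves strong identifiability everywhere.

Now let $h\ne0$ and take $\gamma=c$. Suppose that $\ip h{e_j}\ne0$ for some $j\ge2$. There are infinitely many $n$ with $\ip h{v_n}=|\ip h{e_j}|$. For these $n$ and $t=1/n$, the expression in \eqref{eq:gain} equals $2b(t)(|\ip h{e_j}|+o(1))$, which is eventually positive. Otherwise $h=\beta e_1$ with $\beta\ne0$. For $t=\sgn(\beta)/(n+\frac12)$ the sum vanishes, and the expression equals $2|\beta t|b(t)-t^2b(t)^2$. This too is positive for large $n$.
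\end{proof}

\subsection{Proofs for the examples}

\begin{proof}[Proof of Corollary \ref{cor:cover}]
Constants here depend only on $p$. Using \eqref{eq:main} in the computation \eqref{eq:polar} gives $\int_{|\xi|\le\Lambda}|\Phi|^2\lesssim\Lambda^p\Delta$ for every $\Lambda>0$ and every $X$. Let $G$ be a standard Gaussian vector independent of $X$. Put $\tau=\e/(8\sqrt p)$, and let $\varphi$ be the density of $\tau G$. The function $u(z)=\E[h(X)\varphi(z-X)]$ satisfies
\[
\int u^2=(2\pi)^{-p}\int|\Phi(\xi)|^2e^{-\tau^2|\xi|^2}d\xi\lesssim\tau^{-p}\Delta ,
\]
as one sees by writing the Gaussian weight as a mixture of indicators of centered balls.

The closed $\e$-neighborhood $S$ of the support of $X$ has volume $\lesssim N\e^p$. Since $h(x)\sgn h(z)\ge|h(x)|-2|x-z|$ and $\E|\tau G|\le\e/8$,
\begin{align*}
\int_Su\,\sgn h&=\E\bigl[h(X)\,\sgn h(X+\tau G)\,\one_S(X+\tau G)\bigr]\\
&\ge\e\,\Prob(|\tau G|\le\e)-2\,\E|\tau G|\ \ge\ \e/2 .
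\end{align*}
By Cauchy--Schwarz, $\e^2/4\le\vol(S)\int u^2\lesssim N\Delta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bounded}]
The network is jointly analytic on $\R^d\times\R^p$, the parameter set is compact, and the model contains $c$. The analytic function $\|f_\theta-c\|^2$ does not vanish identically on $\R^d$, so $k\le d-1$. Apply Theorem \ref{thm:converse}(c).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:frozen}]
The Laplacian of $f_\theta$ in $x$ is everywhere at least $\sum_i|\beta_i|^2$. Integrate it against a fixed smooth probability density supported in the interior of $Q$. Integrating by parts twice gives $\sum_i|\beta_i|^2\lesssim\|f_\theta-c\|$. Hence $\cZ$ is the single point $\gamma=c-w$, $\beta_1=\dots=\beta_w=0$. A bound on $\|f_\theta-c\|$ also bounds the $\beta_i$, and then $\gamma$, so \eqref{eq:compact} holds. Apply Theorem \ref{thm:converse}(c) with $k=0$.
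\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:intro}]
Take $p=s=1$ and $c=1/2$. A mean-zero function on $[0,1]$ is $1$-Lipschitz exactly when its $\Hs$ norm is at most one. The last three rows follow from Theorem \ref{thm:rates}, since $f^{\sf one}$ has index $1$ and $f^{\sf two}$ has index $0$. The second row follows from Theorem \ref{thm:converse}(c), since $k=2$ by \eqref{eq:fiber}.

For the first row $k=0$, and it remains to check \eqref{eq:compact}. If $|(\alpha_n,\beta_n)|\to\infty$, then along a subsequence $|\alpha_n+\beta_nx|\to\infty$ for all but at most one $x$. Along that subsequence $\|f^{\sf log}-\frac12\|\to\frac12$. So \eqref{eq:compact} holds with $\delta_0=1/4$.
\end{proof}

\end{document}
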